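# The Price of Learning in the Classification of Long Hawkes Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiclass classification of linear and nonlinear Hawkes processes with a common baseline and unknown, compactly supported kernels. Both the length $T$ of the paths and the number $n$ of training paths per class may vary. We show that the Bayes risk has exact order $T^{-1/2}\mathrm e^{-\mathcal CT}$, so the available bounds on the excess risk exceed it unless $n$ is exponential in $T$. We then determine the smallest factor by which a trained classifier must exceed the Bayes risk. For kernels of Hölder smoothness $s$, the logarithm of this factor has order $T/n+T(nT)^{-2s/(2s+1)}$. The upper and lower bounds match up to constants, down to a resolution that vanishes as $T$ grows. In particular, the Bayes risk can be attained up to a factor $1+o(1)$ if and only if $n\gg T^{\max(1,1/(2s))}$. The upper bound is achieved by a plug-in rule whose thresholds are calibrated on an estimated law of the misclassified paths. In contrast, empirical risk minimization can require exponentially many paths.

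## 1 Introduction

An experimenter who wants to classify event sequences, such as the spike trains of healthy and sick subjects, has to decide how long to record and how many labeled recordings to collect. Longer recordings make the optimal classifier more accurate, and therefore harder to imitate. This paper determines how the two quantities must be balanced when the data are Hawkes processes.

These processes were introduced by Hawkes (1971). Their nonlinear version, which allows inhibition, goes back to Brémaud & Massoulié (1996). Compactly supported kernels are the usual setting for nonparametric inference, see Hansen et al. (2015) and Sulem et al. (2024).

The theory of their supervised classification starts with Denis et al. (2021). For linear processes with a common baseline and a $d$-dimensional family of kernels, they bound the excess risk of an empirical risk minimizer by $C(d\log n/n)^{1/2}$ at a fixed horizon. They observe numerically that the Bayes risk falls quickly with $T$, and they leave rates for nonlinear processes open. Denis et al. (2024) extend the method to sparse multivariate processes. For Poisson processes, Pawlak et al. (2023) give exponential upper bounds on the Bayes risk and prove consistency of a plug-in rule at fixed $T$. Faster rates are known for Gaussian white noise (Gadat et al., 2020) and for Ornstein–Uhlenbeck paths (Meng & Reiß, 2026). All these learning guarantees are additive and concern a fixed horizon. When the Bayes risk is exponentially small, they do not show that the trained classifier comes close to it unless $n$ is exponentially large.

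We therefore measure a classifier by the *ratio* of its risk to the Bayes risk, which is the competitive criterion of Feder & Merhav (2002). Classification from training sequences is classical in information theory, mainly for finite alphabets or parametric families and at the level of error exponents, see Gutman (1989), Merhav & Ziv (1991) and Saito & Matsushima (2019). We are not aware of an earlier determination of the minimax ratio for Hawkes processes, or for another nonparametric model of dependent data.

Section 2 presents the model. Section 3 gives the order of the Bayes risk and a multiplicative bound for plug-in classifiers. Section 4 contains the main result: the logarithm of the minimax ratio has order
$$\frac{T+(nT)^{1/(2s+1)}}{n},$$
with no logarithmic loss and no margin assumption. The necessary sample size is thus linear in $T$ for $s\ge 1/2$ and superlinear for $s<1/2$. The same section shows that empirical risk minimization can miss the Bayes risk by an exponential factor, even with exponentially many paths. Section 5 discusses the limits of the results. The proofs follow the references.

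## 2 General framework

Section 2.1 describes the model and the criterion. Section 2.2 recalls the Bayes rule and the change of measure used throughout.

### 2.1 Statistical setting

The label $Y\in\{1,\dots,K\}$ has distribution $\mathbf p$. The feature is a simple point process $N$ on $(0,T]$ with points $T_1<T_2<\cdots$ and empty past. The memory of the process is the unit of time, and $T$ is an integer. We write $\nu_t$ for the number of points in $(t-1,t)$.

**Conditional intensity** Given $Y=k$, the process has law $P_k$ and intensity $\lambda_k=\lambda^{(\mu,h_k)}$, where
$$\lambda^{(\mu,h)}(t)=\varphi\Big(\mu+\sum_{T_i<t}h(t-T_i)\Big).\tag{1}$$
The link $\varphi$ is known and $\theta=(\mu,h_1,\dots,h_K)$ is unknown.

**Objective** The risk of a classifier $g$ is $\mathcal R(g)=\mathbb P(g(N)\ne Y)$. Its minimum is $\mathcal R^*$, and $\mathcal E(g)=\mathcal R(g)-\mathcal R^*$. The learning sample consists of $n$ independent paths from each class. We take $\mathbf p$ as known and return to this point in Section 4.3. For a parameter set $\Theta$, we study
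$$\mathfrak M(n,T,\Theta)=\inf_{\widehat g}\ \sup_{\theta\in\Theta}\ \frac{\mathbb E[\mathcal R(\widehat g)]}{\mathcal R^*},\tag{2}$$
where the infimum is over all classifiers built from the learning sample.

### 2.2 Bayes rule

The log-likelihood of an intensity $\lambda$ is $F^\lambda=\sum_i\log\lambda(T_i)-\int_0^T\lambda(t)\,\mathrm dt$. The Bayes rule maximizes $\log p_k+F^{\lambda_k}$, as in Denis et al. (2021, Proposition 2.1).

For two equivalent laws $P,P'$ and $\alpha\in[0,1]$, we follow Chernoff (1952) and set $L=\log(\mathrm dP/\mathrm dP')$ and
$$\Lambda(\alpha)=\log\int(\mathrm dP)^\alpha(\mathrm dP')^{1-\alpha},\qquad \mathrm dQ_\alpha=\mathrm e^{-\Lambda(\alpha)}(\mathrm dP)^\alpha(\mathrm dP')^{1-\alpha},\qquad Z=\min_\alpha \mathrm e^{\Lambda(\alpha)}.\tag{3}$$
Then
$$\mathrm dP=\mathrm e^{\Lambda(\alpha)+(1-\alpha)L}\,\mathrm dQ_\alpha,\qquad \mathrm dP'=\mathrm e^{\Lambda(\alpha)-\alpha L}\,\mathrm dQ_\alpha.\tag{4}$$
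We call $Q_\alpha$, at the minimizer of $\Lambda$, the *Chernoff law* of the pair. Under it $L$ is centered. It describes the rare paths on which the two classes are confused.

## 3 Plug-in type classifier

We state the assumptions in Section 3.1, define the classifiers in Section 3.2 and compare them with the Bayes rule in Section 3.3.

### 3.1 Assumptions

**Assumption 3.1** (Link)**.** *The function $\varphi:\mathbb R\to[\varphi_0,\infty)$, with $\varphi_0>0$, is of class $C^2$. Moreover $0<\varphi'\le1$ and $\varphi''$ is bounded.*

**Assumption 3.2** (Kernels)**.** *For some $s,A>0$ and $\zeta\in(0,1)$, each $h_k$ belongs to*
$$\mathcal H_s=\Big\{h:\mathbb R_+\to\mathbb R:\ h=0\text{ on }[1,\infty),\ \|h\|_{C^s(\mathbb R_+)}\le A,\ \int h_+\le1-\zeta\Big\}.$$

**Assumption 3.3.** *We have $0<\mu_0\le\mu\le\mu_1$, $\min_kp_k\ge p_0>0$, and $\|h_k-h_l\|_2\ge\Delta>0$ for $k\neq l$.*

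The Hölder norm controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of order $s+1-\lceil s\rceil$ of the last one. Kernels may be negative. The linear model is the case of nonnegative kernels and a link equal to the identity on $[\mu_0,\infty)$.

For $\mathcal H\subset\mathcal H_s$, let $\Theta(\mathcal H)$ be the set of parameters that satisfy Assumption 3.3 and have kernels in $\mathcal H$. We put
$$\|\theta-\theta'\|=|\mu-\mu'|+\max_k\|h_k-h_k'\|_2,\qquad \beta=\min(s,1).$$
These three assumptions hold throughout. The positive constants $c,C,T_0$ and their indexed versions depend only on $K$ and on the quantities in the assumptions. They never depend on $n$, $T$ or $\theta$.

### 3.2 Definitions

Let $\widehat\theta\in\Theta(\mathcal H_s)$ be an approximation of $\theta$ with presumed accuracy $r$. With $\eta=r^{\beta/2}$, define
$$\widehat\lambda_k(t)=\lambda^{(\widehat\mu,\widehat h_k)}(t)+\eta\,\nu_t\,\mathbb 1_{\{\eta\nu_t^2>1\}},\tag{5}$$
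and let $\widehat P_k$ be the corresponding law. The added term acts only during large bursts. It prevents the intensity from being badly underestimated there.

Given real offsets $\mathbf b=(b_{kl})_{k<l}$, we say that $k$ *beats* $l$ if
$$F^{\widehat\lambda_k}-F^{\widehat\lambda_l}+\log(p_k/p_l)+b_{kl}>0,\tag{6}$$
and that $l$ beats $k$ otherwise. The classifier $g_{\widehat\theta,\mathbf b}$ returns a class with the largest number of wins.

Let $\widehat Q_{kl}$ be the Chernoff law of $(\widehat P_k,\widehat P_l)$. The *ideal offset* is the mean of the true log-likelihood ratio under this law:
$$b^*_{kl}=\mathbb E_{\widehat Q_{kl}}\big[F^{\lambda_k}-F^{\lambda_l}\big].\tag{7}$$

### 3.3 Properties

The first result is an analogue, up to constants, of the theorem of Bahadur & Ranga Rao (1960).

**Proposition 3.4.** *For each $\theta\in\Theta(\mathcal H_s)$ there is $\mathcal C(\theta)\in[c,C]$ such that, for all $T\ge T_0$,*
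$$c\,T^{-1/2}\mathrm e^{-\mathcal C(\theta)T}\le\mathcal R^*\le C\,T^{-1/2}\mathrm e^{-\mathcal C(\theta)T}.$$

The next result involves the scale down to which we prove that the log-likelihood ratio is spread out. With a sufficiently small $c_0>0$, this scale is
$$\delta_T=\mathrm e^{-c_0T}\ \text{ if }s\ge1,\qquad \delta_T=(\log^2T/T)^{s/(1-s)}\ \text{ if }s<1.\tag{8}$$

**Proposition 3.5.** *There is $r_0>0$ with the following property. Let $T\ge T_0$ and $\theta,\widehat\theta\in\Theta(\mathcal H_s)$ with $\|\widehat\theta-\theta\|\le r\le r_0$. Put $w=\max_{k<l}|b_{kl}-b^*_{kl}|$ and $\sigma^2=Tr^2+w^2$. Then*
$$\mathcal E(g_{\widehat\theta,\mathbf b})\le C\,\mathcal R^*\,\mathrm e^{w+CTr^2}\,(\sigma^2+\delta_T\sigma).$$

Thus the kernels enter only through their *squared* $L_2$ error. The first-order effect of that error, which can be as large as $Tr$, is carried by the numbers $b^*_{kl}$. These can be estimated much more accurately than the kernels.

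## 4 Classification procedure

The procedure is built in Section 4.1, and its optimality is established in Section 4.2.

### 4.1 Estimation strategy

We assume that $\theta\in\Theta(\mathcal H)$ for a known set $\mathcal H\subset\mathcal H_s$, whose size is measured as follows.

**Assumption 4.1.** *For some $d\ge\log(nT)$, the set $\mathcal H$ is covered by at most $\mathrm e^d$ balls of $L_2$-radius $\varepsilon=\sqrt{d/(nT)}$.*

One can take $d=C(nT)^{1/(2s+1)}$ for $\mathcal H_s$ itself. For a bounded Lipschitz family with $q$ parameters, $d$ has order $q\log(nT)$.

**Waiting times** Call the slot $(5i+1,5i+5]\subset(0,T]$ of a training path *active* if its first unit interval contains no point and its second contains at least one. In an active slot, record the time $W$ from the first point to the next one, censored at $2$.

That first point has no predecessor within distance one. Hence the successive values $W_{k,1},W_{k,2},\dots$ from class $k$ are independent, with hazard rate $\varphi(y_k)$, where $y_k=\mu+h_k$. Their survival function and density on $[0,2)$ are
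$$S_k(u)=\exp\Big(-\int_0^u\varphi(y_k)\Big),\qquad f_{\theta,k}=\varphi(y_k)S_k,$$
and we set $f_{\theta,k}(2)=0$.

Put $m=\lceil c_2nT\rceil$ and $r^2=C_2(T+d)/(nT)$, with $c_2$ small and $C_2\geq 1$ large. If $r>r_0$, or if some class supplies fewer than $2m$ values, we return a constant classifier.

**First step** Let $\Theta_\varepsilon\subset\Theta(\mathcal H)$ be a $4\varepsilon$-net with at most $\mathrm e^{Cd}$ elements, and let
$$\widehat\theta\in\operatorname*{argmin}_{\theta'\in\Theta_\varepsilon}\ \sum_{k=1}^K\Big(\int_0^2f_{\theta',k}^2-\frac2m\sum_{i=1}^mf_{\theta',k}(W_{k,i})\Big).\tag{9}$$

**Second step** Fix $k<l$ and let $\Phi(\mu,h)$ be the mean of $F^{\lambda^{(\mu,h)}}$ under $\widehat Q_{kl}$. This functional is known, and $b^*_{kl}=\Phi(\mu,h_k)-\Phi(\mu,h_l)$. For $j\in\{k,l\}$, its derivative at $(\widehat\mu,\widehat h_j)$ has the form
$$(\dot\mu,\dot h)\longmapsto\int_0^2\psi_j(u)\,\big(\dot\mu+\dot h(u)\big)\,\mathrm du,\tag{10}$$
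with $\psi_j$ bounded, and constant on $[1,2]$. This is checked in the proof of Theorem 4.2. With $\chi_j=\psi_j/(\varphi'(\widehat y_j)\widehat S_j)$, we apply a one-step correction in the sense of Bickel et al. (1993):
$$\widehat\Phi_j=\Phi(\widehat\mu,\widehat h_j)+\frac1m\sum_{i=m+1}^{2m}\Big(\chi_j(W_{j,i})\mathbb 1_{\{W_{j,i}<2\}}-\int_0^{W_{j,i}}\chi_j\,\varphi(\widehat y_j)\Big).\tag{11}$$

**Resulting classifier** We set $\widehat b_{kl}=\widehat\Phi_k-\widehat\Phi_l$ and $\widehat g=g_{\widehat\theta,\widehat{\mathbf b}}$.

### 4.2 Rates of convergence

**Theorem 4.2.** *Grant Assumption 4.1 and let $\rho=(T+d)/n$. For all $n\ge1$, $T\ge T_0$ and $\theta\in\Theta(\mathcal H)$,*
$$\mathbb E[\mathcal R(\widehat g)]\le\mathcal R^*\exp\big(C(\rho+\delta_T\sqrt\rho)\big).$$

When $\delta_T^2\le\rho\le1$, this gives
$$\mathbb E[\mathcal E(\widehat g)]\le C\,\frac{\mathrm e^{-\mathcal C(\theta)T}}{\sqrt T}\cdot\frac{T+d}{n}.$$
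At a fixed $T\ge T_0$, the theorem gives an excess risk of order $\sqrt{d/n}$. This is the order obtained by Denis et al. (2021), now for nonlinear processes as well.

The bound cannot be improved on Hölder classes. Let $\mathcal H_s^+$ be the set of nonnegative kernels in $\mathcal H_s$, and put
$$\rho_s(n,T)=\frac Tn+T(nT)^{-2s/(2s+1)}.$$

**Theorem 4.3.** *Let $\mathbf p$ be uniform and $\Delta$ be sufficiently small. For all $n\ge1$ and $T\ge T_0$,*
$$\log\mathfrak M\big(n,T,\Theta(\mathcal H_s^+)\big)\ge c\,\rho_s(n,T)-\mathrm e^{-cT}\mathbb 1_{\{K>2\}}.$$

The two theorems together give the main result.

**Corollary 4.4.** *In the setting of Theorem 4.3, let $\Theta$ be $\Theta(\mathcal H_s^+)$ or $\Theta(\mathcal H_s)$. If $T\ge T_0$ and $\rho_s(n,T)\ge\delta_T^2$, then*
$$c\,\rho_s(n,T)\le\log\mathfrak M(n,T,\Theta)\le C\,\rho_s(n,T).\tag{12}$$
*Moreover, for any sequence $n=n_T$ and $T\to\infty$:*

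1. *$\mathfrak M\to1$ if and only if $n/T^{\max(1,1/(2s))}\to\infty$;*
2. *$\mathfrak M$ stays bounded if and only if $\liminf n/T^{\max(1,1/(2s))}>0$;*
3. *$T^{-1}\log\mathfrak M\to0$ if and only if $n\to\infty$.*

For $s\ge1$, the range of (12) contains every $n$ from $1$ to $\mathrm e^{2c_0T}$. For fixed $n$, it shows that the unavoidable loss in the error exponent has order $1/n$.

### 4.3 Comments

**The two terms** The term $d/n$ is the cost of the kernels. The term $T/n$ is the cost of the thresholds: a total observation time $nT$ locates a threshold only to within $T/\sqrt{nT}$. A horizon $T$ therefore costs as much as $T$ additional parameters.

**Unknown weights** Suppose instead that the sample consists of $n$ independent copies of $(N,Y)$. Outside an event of probability $K\mathrm e^{-cn}$, each class has at least $p_0n/2$ paths. Using the empirical weights in (6) then adds to $w$ a bounded, label-dependent term with mean square at most $C/n$. Since $\mathcal R^*\ge\mathrm e^{-CT}$, Theorem 4.2 remains true as soon as $n\ge CT$.

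**Other approach** For two equally likely classes and a known baseline, the empirical risk minimizer of Denis et al. (2021) selects $(h,h')\in\mathcal H^2$ by minimizing
$$\sum_i\mathrm{loss}\big(\pm(F^{\lambda^{(\mu,h)}}-F^{\lambda^{(\mu,h')}})(N^i)\big),$$
and then applies the Bayes rule of the selected pair. The sum is over the training paths $N^i$, the sign is $+$ for class 1, and $\mathrm{loss}(x)=(1+\mathrm e^x)^{-2}$. Efron (1975) showed that such discriminative fitting is inefficient for well-separated Gaussian classes. Here the gap is exponential.

**Proposition 4.5.** *In the linear model, there are a set $\mathcal H$ of four smooth kernels and a true pair in $\mathcal H^2$ such that, for every strictly decreasing loss, the resulting classifier $\widetilde g$ satisfies*
$$\mathbb E[\mathcal R(\widetilde g)]\ge\mathrm e^{cT}\,\mathcal R^*\qquad\text{for all }T\ge T_0\text{ and }n\le\mathrm e^{cT}.$$

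On the same set, Theorem 4.2 gives the factor $1+CT/n$ for $T\le n\le\mathrm e^{cT}$.

## 5 Discussion

An exponentially small Bayes risk can be matched with a polynomial number of paths, although such a sample typically contains no path that the Bayes rule misclassifies. The model makes up for the missing examples, because it determines the Chernoff law on which the thresholds are calibrated.

The results have several limits. Finite memory is used throughout, so exponential kernels are covered only after a smooth truncation. The procedure uses the constants of the model and a search over a net, and we do not address adaptation or efficient computation. We identify the order of $\log\mathfrak M$, but neither its leading constant nor its order when $\rho_s<\delta_T^2$. Finally, Lemma A.3 uses the common baseline to rule out a lattice log-likelihood ratio. That step would need a new argument for multivariate processes.

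## References

Bahadur, R. R. and Ranga Rao, R. On deviations of the sample mean. Annals of Mathematical Statistics, 31:1015–1027, 1960.

Bickel, P., Klaassen, C., Ritov, Y., and Wellner, J. Efficient and Adaptive Estimation for Semiparametric Models. Johns Hopkins University Press, 1993.

Brémaud, P. and Massoulié, L. Stability of nonlinear Hawkes processes. Annals of Probability, 24:1563–1588, 1996.

Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics, 23:493–507, 1952.

Costa, M., Graham, C., Marsalle, L., and Tran, V. C. Renewal in Hawkes processes with self-excitation and inhibition. Advances in Applied Probability, 52:879–915, 2020.

Denis, C., Dion-Blanc, C., and Sansonnet, L. Multiclass classification for Hawkes processes. Preprint, 2021. Published in Uncertainty in Artificial Intelligence, 2022.

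Denis, C., Dion-Blanc, C., Lacoste, R. E., and Sansonnet, L. ERM-Lasso classification algorithm for multivariate Hawkes processes paths. arXiv:2407.11455, 2024.

Dobrushin, R. L. and Tirozzi, B. The central limit theorem and the problem of equivalence of ensembles. Communications in Mathematical Physics, 54:173–192, 1977.

Efron, B. The efficiency of logistic regression compared to normal discriminant analysis. Journal of the American Statistical Association, 70:892–898, 1975.

Feder, M. and Merhav, N. Universal composite hypothesis testing: a competitive minimax approach. IEEE Transactions on Information Theory, 48:1504–1517, 2002.

Gadat, S., Gerchinovitz, S., and Marteau, C. Optimal functional supervised classification with separation condition. Bernoulli, 26:1797–1831, 2020.

Gutman, M. Asymptotically optimal classification for multiple tests with empirically observed statistics. IEEE Transactions on Information Theory, 35:401–408, 1989.

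Hansen, N., Reynaud-Bouret, P., and Rivoirard, V. Lasso and probabilistic inequalities for multivariate point processes. Bernoulli, 21:83–143, 2015.

Hawkes, A. Spectra of some self-exciting and mutually exciting point processes. Biometrika, 58:83–90, 1971.

Kesten, H. On the number of self-avoiding walks. Journal of Mathematical Physics, 4:960–969, 1963.

Landau, H. G. On dominance relations and the structure of animal societies, III. Bulletin of Mathematical Biophysics, 15:143–148, 1953.

Meng, S. and Reiß, M. Fast rates for the classification of Ornstein–Uhlenbeck paths. arXiv:2610.39726, 2026.

Merhav, N. and Ziv, J. A Bayesian approach for classification of Markov sources. IEEE Transactions on Information Theory, 37:1067–1071, 1991.

Pawlak, M., Pabian, M., and Rzepka, D. Bayes risk consistency of nonparametric classification rules for spike trains data. arXiv:2308.04796, 2023.

Petrov, V. V. Sums of Independent Random Variables. Springer, 1975.

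Saito, S. and Matsushima, T. Evaluation of error probability of classification based on the analysis of the Bayes code: extension and example. arXiv:1910.03257, 2019.

Sulem, D., Rivoirard, V., and Rousseau, J. Bayesian estimation of nonlinear Hawkes processes. Bernoulli, 30, 2024.

Tsybakov, A. Introduction to Nonparametric Estimation. Springer, 2009.

van den Berg, J. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. Communications in Mathematical Physics, 152:161–166, 1993.

# Proofs

Section A studies the laws $Q_\alpha$, which are not Hawkes laws in general. Section B proves the main results. The values of $c$ and $C$ may change from line to line, and $T\ge T_0$ is as large as needed.

Several ideas in Section A come from elsewhere. Empty intervals serve as renewal times in Costa et al. (2020). Lemma A.1(b) is a pattern theorem in the spirit of Kesten (1963). The exchange of two copies follows van den Berg (1993), and conditioning a Gibbs measure to expose independent summands follows Dobrushin & Tirozzi (1977).

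We use three classical facts (Petrov, 1975).

- *Esseen's inequality.* A real variable $X$ satisfies $\sup_y\mathbb P(y\le X\le y+\delta)\le C\delta\int_{|\tau|\le1/\delta}|\mathbb E\mathrm e^{\mathrm i\tau X}|\,\mathrm d\tau$.
- *The Berry–Esseen theorem.* The distribution function of a standardized sum of $M$ i.i.d. variables is within $C\kappa_3/\sqrt M$ of the normal one, where $\kappa_3$ is the standardized third absolute moment.
- *The local limit theorem.* If these variables have a bounded density, the density of the standardized sum converges uniformly to the normal density. The Fourier proof is uniform over densities with a common bound and a common compact support.

## A Technical results

Let $x_j$ be the configuration of points in the *block* $(j-1,j]$, and $|x_j|$ its cardinality. Put $x_0=\varnothing$, $z_j=|x_{j-1}|+|x_j|$, and $N_J=\sum_{j\in J}|x_j|$ for a set of indices $J$. Let $\pi$ be the law of a unit Poisson process on one block. For $g\ge0$ supported in $[0,1]$, set
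$$G_j(g)=\|g\|_1+\sum_{T_i\in(j-1,j]}\ \sum_{T_l<T_i}g(T_i-T_l).$$
Note that $G_j(\mathbb 1_{[0,1]})\ge1$.

An intensity is *admissible* if $\lambda(t)$ is a fixed function of the ages of the points in $(t-1,t)$ and, with $C_0=\varphi(\mu_1)+A+1$,
$$\varphi_0\le\lambda(t)\le C_0(1+\nu_t),\qquad\int_u^{u'}\lambda\le C_0(u'-u)+(1-\zeta/2)\,N((u-1,u')).\tag{13}$$
The intensities (1) and (5) are admissible when $\eta\le\zeta/2$. Under an admissible intensity the blocks form a Markov chain, whose transition density with respect to $\pi$ is
$$q_\lambda(x_{j-1},x_j)=\exp\Big(\int_{j-1}^j\log\lambda\,\mathrm dN-\int_{j-1}^j(\lambda-1)\,\mathrm dt\Big).$$

The process $\exp(bN_t-(\mathrm e^b-1)\int_0^t\lambda)$ is a supermartingale. Use (13) and put $a=b-(1-\zeta/2)(\mathrm e^b-1)$ for small $b>0$. We obtain $a_1,C_1>0$ such that, for $0\le a\le a_1$ and every bounded stopping time $S$,
$$\mathbb E\big[\mathrm e^{aN((S,S+m])}\,\big|\,\mathcal F_S\big]\le\exp\big(C_1a\,[m+N((S-1,S])]\big).\tag{14}$$

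Fix $a=a_1/(2+2C_1)$ and $\gamma=a/8$. Start the chain from a block $x$, and let $H_t=\sum_{T_l<t}g(t-T_l)$. Applying (14) at each point and then compensating gives
$$\mathbb E\Big[\mathrm e^{aN_m}\int_0^mH\,\mathrm dN\Big]\le\mathrm e^{C(m+|x|)}\,\mathbb E\int_0^mH_t\,\mathrm e^{a_1(N_{t^-}+1)/2}\lambda(t)\,\mathrm dt.$$
We have $\int_0^mH_t\,\mathrm dt\le(|x|+N_m)\|g\|_1$ and $\lambda\le C_0(1+|x|+N_m)$. A second use of (14) yields
$$\mathbb E\big[\mathrm e^{8\gamma N_m}G_j(g)\big]\le\mathrm e^{C(m+|x|)}\|g\|_1,\qquad1\le j\le m.\tag{15}$$

A *tilted law* is a probability $Q$ proportional to $\prod_{j=1}^Tk_j(x_{j-1},x_j)\,\pi(\mathrm dx_j)$, where
$$k_j=q_\lambda^\alpha\,q_{\lambda'}^{1-\alpha}\,\mathrm e^{v_j},\qquad-(1+z_j)^2\le v_j(x_{j-1},x_j)\le\gamma(1+z_j),$$
with $\lambda,\lambda'$ admissible and $\alpha\in[0,1]$. We set $x_{T+1}=\varnothing$ and $k_{T+1}=1$. By (13), for every $R$,
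$$k_j(x,y)\ge c_R\ \text{ if }|x|,|y|\le R,\qquad k_j(x,y)\le C_R\,\mathrm e^{2\gamma|x|}\ \text{ if }|y|\le R.\tag{16}$$
Apply $u^\alpha u'^{\,1-\alpha}\le u+u'$ to the two products of transition densities. Then (15) gives, for $I=\{i+1,\dots,i+m\}$ and $j\in I$,
$$\int\mathrm e^{6\gamma N_I}\,G_j(g)\prod_{l\in I}k_l\,\pi(\mathrm dx_l)\le\mathrm e^{C(m+|x_i|)}\|g\|_1.\tag{17}$$

A *pattern* is a set of configurations of $\ell$ consecutive blocks with a bounded number of points and positive $\pi^{\otimes\ell}$-measure. In an interval $J\subset\{1,\dots,T\}$ we place, from left to right, as many *windows* of $\ell$ blocks as possible. Each window is preceded and followed by a block of $J$ that lies in no window. Only finitely many patterns will be used.

**Lemma A.1.** *Every tilted law $Q$ has the following properties.*

*(a) For every interval $J$ and $j\in J$, $\mathbb E_Q[\mathrm e^{2\gamma N_J}G_j(g)]\le\mathrm e^{C|J|}\|g\|_1$.*

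*(b) A given pattern occurs in at least $c|J|$ windows of $J$, except with probability $C\mathrm e^{-c|J|}$. Also, $Q(x_j=\varnothing)\ge c$ for all $j$.*

*(c) If $\xi_j=\xi_j(x_{j-1},x_j)$ satisfy $\xi_j^2\le\mathrm e^{2\gamma z_j}G_j(g)$, then $\operatorname{Var}_Q(\sum_j\xi_j)\le CT\|g\|_1$.*

*Proof.* (a) Fix $i<\min J$ and $i'>\max J$. Let $I$ be the set of the $m$ indices strictly between them, and $E$ the event that every block of $I\setminus J$ has more than $R$ points. Condition on the blocks outside $I$, and suppose that $|x_i|,|x_{i'}|\le R$.

The empty configuration on $I$ shows that the conditional normalizing constant is at least $c_R\mathrm e^{-Cm}$. Bound $k_{i'}$ by (16), note that $N_I\ge R(m-|J|)$ on $E$, and use (17). This gives
$$\mathbb E_Q\big[\mathrm e^{2\gamma N_J}G_j(g)\mathbb 1_E\,\big|\,(x_l)_{l\notin I}\big]\le C_R\,\mathrm e^{Cm-2\gamma R(m-|J|)}\|g\|_1,$$
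with $C$ independent of $R$. For a fixed large $R$, the right-hand side is at most
$$\mathrm e^{C|J|}\,\mathrm e^{-(m-|J|)}\|g\|_1.\tag{18}$$
Now decompose according to the nearest blocks $i,i'$ on either side of $J$ that have at most $R$ points. There are at most $m-|J|+1$ choices for each $m$, so summing (18) proves (a).

(b) Given the blocks outside the windows, the windows are independent. By (a) and Markov's inequality, the blocks of $J$ outside the windows contain at most $C|J|$ points, except with probability $\mathrm e^{-|J|}$. In that case at least half of the windows have two neighbors of size at most $C'$. By (16) and (17), each such window shows the pattern with conditional probability at least $c$. Hoeffding's inequality gives the first claim. The second follows in the same way, since by (a) both neighbors of $x_j$ have bounded size with probability at least $1/2$.

(c) Let $x,x'$ be independent with law $Q$. Regard $(x_j,x_j')$ as one block of size $|x_j|+|x'_j|$, and compute $G_j$ on the first copy. Then (16) and (17) hold for $Q\otimes Q$, and hence so do (18) and (b).

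The indices $l$ with $x_l=x_l'=\varnothing$ cut $\{1,\dots,T\}$ into runs $(l,l']$, the last of which ends at $T$. Given these indices, the runs are independent, and the law of each is invariant under exchange of the two copies. Let $\Gamma_j$ be the length of the run containing $j$. Then
$$2\operatorname{Var}_Q\Big(\sum_j\xi_j\Big)=\mathbb E\sum_{\text{runs}}\Big(\sum_{j\in\text{run}}(\xi_j-\xi_j')\Big)^2\le4\sum_j\mathbb E[\Gamma_j\xi_j^2].$$
Use the decomposition of (a) for $Q\otimes Q$, with $J=\{j-1,j\}\cap\{1,\dots,T\}$. For fixed $i,i'$, the length $\Gamma_j$ is at most the distance from the last common empty block with index $\le i$ to the first with index $\ge i'$. This distance depends only on the blocks outside $I$, and its mean is at most $m+C$ by (b). Hence (18) gives
$$\mathbb E[\Gamma_j\xi_j^2]\le C\sum_mm(m+C)\mathrm e^{-m}\|g\|_1\le C\|g\|_1.\qquad\square$$

**Lemma A.2.** *Let $\lambda,\lambda'$ be admissible, with*
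$$|\lambda-\lambda'|(t)\le r(1+\nu_t)^{4/\beta}+\sum_{T_i<t}g(t-T_i),\qquad\|g\|_2\le r.$$
*Let $D$ be the sum of $\xi_j=\log(q_\lambda/q_{\lambda'})(x_{j-1},x_j)$ over any set of indices. Under every tilted law, $\mathbb E|D|\le CTr$ and $\operatorname{Var}D\le CTr^2$. The constant does not depend on $\Delta$.*

*Proof.* Since $\lambda,\lambda'\ge\varphi_0$, we have $|\xi_j|\le C[r(1+z_j)^{1+4/\beta}+G_j(g)]$. The sum in $G_j$ has at most $z_j^2$ nonzero terms. The Cauchy–Schwarz inequality therefore gives $\xi_j^2\le C\mathrm e^{2\gamma z_j}G_j(g^2+r^2\mathbb 1_{[0,1]})$. Apply Lemma A.1(a) and (c). □

A *separated pair* $(P,P')$ consists of the laws of two intensities of the form (5) with the same baseline, the same $\eta\in[0,\eta_0]$, and kernels $h,h'\in\mathcal H_s$ such that $\|h-h'\|_2\ge\Delta$. Here $\eta_0$ is a small constant. We use the notation (3).

**Lemma A.3.** *Consider a separated pair, $\alpha\in[0,1]$, and one half $J$ of $\{1,\dots,T\}$. There is a $\sigma$-field $\mathcal G$, containing the blocks outside $J$ and the two end blocks of $J$, such that*
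$$L=L_0+U_1+\dots+U_M.$$
*Here $L_0$ and $M\le T$ are $\mathcal G$-measurable, and $Q_\alpha(M<cT)\le C\mathrm e^{-cT}$. Under $Q_\alpha(\cdot\mid\mathcal G)$, the $U_i$ are i.i.d., with $|U_i|\le C$ and $\operatorname{Var}U_i\ge c$. On $\{M\ge cT\}$, for all $\delta>0$,*
$$\sup_yQ_\alpha(y\le L\le y+\delta\mid\mathcal G)\le C(\delta+\delta_T)/\sqrt T.\tag{19}$$

*Proof.* *Step 1: the log-likelihood ratio depends on the positions of the points.* For a finite configuration $x=(t_1<\dots<t_j)$ in $\mathbb R_+$, let $\lambda_x,\lambda_x'$ be the intensities (1) that it generates. Put
$$f(x)=\sum_i\log\frac{\lambda_x(t_i)}{\lambda_x'(t_i)}-\int_0^\infty(\lambda_x-\lambda_x').$$
Because the baseline is common, $f$ is finite, invariant under translation, and additive over groups of points more than one unit apart.

Suppose that $f$ depends only on $|x|$. Additivity then gives $f(x)=\kappa|x|$ for some $\kappa$. Consider the *first burst* of the process on $\mathbb R_+$: its points up to the first one that is followed by a gap of length one. It is nonempty, and it is almost surely finite by Lemma A.1(b). Its laws under the two intensities have density ratio $\mathrm e^f$. Both are probabilities, so $\kappa=0$ and the two laws coincide. The hazard rates $\varphi(\mu+h)$ and $\varphi(\mu+h')$ of the second point then agree, which contradicts $h\ne h'$.

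The set of separated triples $(\mu,h,h')$ is compact in the uniform norm, and $f(x)$ is continuous on it. So there is a finite list of pairs $(x,x')$ with $|x|=|x'|$ such that every triple satisfies $|f(x)-f(x')|\ge c$ for some pair in the list. After translation, all these configurations lie in $(1,\ell-1)$ for a fixed integer $\ell$. Take $\eta_0$ so small that the extra term in (5) vanishes for these cardinalities.

*Step 2: the decomposition.* Fix the pair $(x,x')$ that suits the triple, and let $j=|x|$. Take the pattern $O=\{1<t_1<\dots<t_j<\ell-1\}$. Let $\mathcal G$ reveal the whole path, except the positions of the points in the windows of $J$ that show $O$. Let $M$ be the number of these windows, which is controlled by Lemma A.1(b).

These windows begin and end with an empty block. Given $\mathcal G$, their contents $X_i$ are therefore i.i.d., with a density bounded above and below on $O$. Each contributes $U_i=f(X_i)$ to $L$. The function $f$ is uniformly bounded and uniformly $\beta$-Hölder on the open convex set $O$.

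*Step 3: the characteristic function.* We claim that
$$1-|\mathbb E\mathrm e^{\mathrm i\tau U_1}|\ge c\min(\tau^2,|\tau|^{1-1/\beta}).\tag{20}$$
The left-hand side equals $\mathbb E[1-\cos(\tau U_1-\vartheta)]$ for some $\vartheta$. For $z$ in a small fixed ball centered at the origin, let $f_z(t)=f((1-t)x+tx'+z)$, $t\in[0,1]$. This function is $\beta$-Hölder, and its range contains an interval of length $c$. When $t$ and $z$ are uniform, the point $(1-t)x+tx'+z$ has a bounded density on $O$. It therefore suffices to bound $\int_0^1[1-\cos(\tau f_z(t)-\vartheta)]\,\mathrm dt$ from below.

Let $u=\min(1,1/|\tau|)$. The range of $f_z$ contains at least $c/u$ disjoint intervals of length $cu$ on which $1-\cos(\tau y-\vartheta)\ge c\min(1,\tau^2)$. By Hölder continuity, $f_z$ needs a time at least $cu^{1/\beta}$ to cross each of them. This proves (20). Letting $\tau\to0$ gives $\operatorname{Var}U_1\ge c$.

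On $\{M\ge cT\}$, Esseen's inequality and (20) bound the left-hand side of (19), for $\delta=\delta_T$, by
$$C\delta_T/\sqrt T+C\exp\big(-cT\delta_T^{1/\beta-1}\big).$$
By (8), this is at most $C\delta_T/\sqrt T$. Other values of $\delta$ follow by covering. □

**Lemma A.4.** *For a separated pair, the following holds.*

*(a) We have $cT\le\Lambda''\le CT\|h-h'\|_2^2$ on $(0,1)$ and $\mathrm e^{-CT\|h-h'\|_2^2}\le Z\le\mathrm e^{-cT}$, with $C$ independent of $\Delta$.*

*(b) There are $c_1,\underline\alpha>0$ such that, for $|w|\le c_1T$, some $\alpha(w)\in[\underline\alpha,1-\underline\alpha]$ satisfies $\mathbb E_{Q_{\alpha(w)}}L=w$.*

*(c) We have $cZ/\sqrt T\le\int\min(\mathrm dP,\mathrm dP')\le CZ/\sqrt T$.*

*Proof.* The derivatives $\Lambda'(\alpha)$ and $\Lambda''(\alpha)$ are the mean and the variance of $L$ under $Q_\alpha$. Lemmas A.2 and A.3 give the bounds on $\Lambda''$. The function $\Lambda$ is continuous on $[0,1]$ and vanishes at both ends. This gives the bounds on $Z$, as well as $\Lambda'(0^+)\le-cT$ and $\Lambda'(1^-)\ge cT$. Since $\Lambda''\le CT$, (b) follows.

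Let $Q=Q_{\alpha(0)}$. By (4), the integral in (c) lies between $Z\,\mathbb E_Q\mathrm e^{-|L|}$ and $Z\,\mathbb E_Q\mathrm e^{-\underline\alpha|L|}$. Summing (19) over unit intervals gives the upper bound.

For the lower bound, Chebyshev's inequality shows that, with probability at least $1/2$, both $M\ge cT$ and $|\mathbb E_Q[L\mid\mathcal G]|\le C\sqrt T$. On this event the Berry–Esseen theorem gives $Q(|L|\le B\mid\mathcal G)\ge(cB-C)/\sqrt T$ for $B\le\sqrt T$. Take for $B$ a large constant. □

## B Proofs of main results

*Proof of Proposition 3.4.* Let $\mathcal R_{kl}=\int\min(p_k\mathrm dP_k,p_l\mathrm dP_l)$. Since $\mathcal R^*=\int(\sum_kp_k\mathrm dP_k-\max_kp_k\mathrm dP_k)$,
$$\max_{k<l}\mathcal R_{kl}\le\mathcal R^*\le\sum_{k<l}\mathcal R_{kl}.\tag{21}$$
By Lemma A.4, it remains to show that, for each pair, $\log Z$ is linear in $T$ up to a bounded error. Write the horizon as an index. The process restarts after an empty block, so
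$$\mathrm e^{\Lambda_{T+T'}(\alpha)}\,Q_{\alpha,T+T'}(x_T=\varnothing)=\mathrm e^{\Lambda_T(\alpha)}\,Q_{\alpha,T}(x_T=\varnothing)\,\mathrm e^{\Lambda_{T'}(\alpha)}.$$
Lemma A.1(b) gives $|\Lambda_{T+T'}-\Lambda_T-\Lambda_{T'}|\le C$. By Fekete's lemma, $|\Lambda_T-T\Lambda_\infty|\le C$ uniformly in $\alpha$, for some function $\Lambda_\infty$. Take for $\mathcal C(\theta)$ the minimum of $-\inf_\alpha\Lambda_\infty(\alpha)$ over the pairs of classes. □

*Proof of Proposition 3.5.* *Step 1: reduction to pairs.* A class with the most wins beats any other class, either directly or through one intermediate class. Otherwise the other class would have more wins (Landau, 1953). Telescoping along such a chain, from the selected class to the Bayes class, gives
$$\mathcal E(g_{\widehat\theta,\mathbf b})\le\sum_{k\ne l}\mathcal E_{kl},\qquad\mathcal E_{kl}=\int_{\{k\text{ beats }l\}}(p_l\mathrm dP_l-p_k\mathrm dP_k)_+.$$
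We treat $k<l$, the other case being symmetric. Let $\widehat L,\widehat Z,\widehat\alpha$ and $\widehat{\mathbb E}$ refer to the separated pair $(\widehat P_k,\widehat P_l)$ and its Chernoff law. Put $D_k=\log(\mathrm dP_k/\mathrm d\widehat P_k)$ and $\bar D_k=D_k-\widehat{\mathbb E}D_k$, and likewise for $l$. Since $\widehat{\mathbb E}\widehat L=0$, we have $b^*_{kl}=\widehat{\mathbb E}[D_k-D_l]$.

*Step 2: moments of $D_k$ and $D_l$.* By Hölder continuity, $\|h_k-\widehat h_k\|_\infty\le Cr^{2\beta/(2\beta+1)}\le\eta$ if $r_0$ is small. Definition (5) then gives
$$-\eta(1+2\nu_t)\le\lambda_k-\widehat\lambda_k\le2\sqrt\eta.$$
The block terms $\xi_j$ of $D_k$ thus satisfy $-C\sqrt\eta(1+z_j)^2\le\xi_j\le C\sqrt\eta(1+z_j)$. Let $D$ be any partial sum of these terms. For small $r_0$ and $u\in[0,4]$, the law proportional to $\mathrm e^{uD}\widehat Q_{kl}$ is a tilted law.

The extra term in (5) is at most $(\eta\nu_t^2)^{2/\beta}=r\nu_t^{4/\beta}$, so Lemma A.2 applies. It bounds the second derivative of $u\mapsto\log\widehat{\mathbb E}\mathrm e^{uD}$ by $CTr^2$. Therefore
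$$\widehat{\mathbb E}|D|\le CTr,\qquad\widehat{\operatorname{Var}}\,D\le CTr^2,\qquad\widehat{\mathbb E}\,\mathrm e^{u(D-\widehat{\mathbb E}D)}\le\mathrm e^{CTr^2}\quad(0\le u\le4).\tag{22}$$
The same holds for $l$.

*Step 3: the margin argument.* Let $U$ be the left-hand side of (6), and define
$$\widetilde Z=\widehat Z\exp\big(\widehat{\mathbb E}[\widehat\alpha D_k+(1-\widehat\alpha)D_l]\big).$$
The true log-odds of $k$ against $l$ equal $V=U+\bar D_k-\bar D_l+b^*_{kl}-b_{kl}$. By (4),
$$\mathcal E_{kl}\le C\widetilde Z\,\mathrm e^w\,\widehat{\mathbb E}\big[\mathrm e^{-\widehat\alpha U+\bar D_l}(1-\mathrm e^V)_+\mathbb 1_{\{U\ge0\}}\big].\tag{23}$$
Split each $\bar D$ into its centered sums $\bar D^{(1)},\bar D^{(2)}$ over the two halves of the time axis, and put
$$B_i=|\bar D_k^{(i)}|+|\bar D_l^{(i)}|+w,\qquad Y_i=\mathrm e^{2\bar D_l^{(i)}}\mathbb 1_{\{\bar D_l^{(i)}>1\}}.$$
If $\bar D_l\le2$, use $(1-\mathrm e^V)_+\le(B_1+B_2-U)_+$. If $\bar D_l>2$, use $\mathrm e^{\bar D_l}\le Y_1+Y_2$. In both cases the integrand in (23) is at most
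$$\sum_{i=1}^2\Big(2\mathrm e^2B_i\mathbb 1_{\{0\le U\le2B_i\}}+Y_i\,\mathrm e^{-\underline\alpha U}\mathbb 1_{\{U\ge0\}}\Big).$$
By (22), $\widehat{\mathbb E}B_i^2\le C\sigma^2$. Since $\mathrm e^y\mathbb 1_{\{y>2\}}\le2(\mathrm e^y-1-y)$, (22) also gives $\widehat{\mathbb E}[Y_i+Y_i^2]\le C\sigma^2\mathrm e^{CTr^2}$.

For each $i$, apply Lemma A.3 to the *other* half, so that $B_i$ and $Y_i$ are $\mathcal G$-measurable. Use (19) on $\{M\ge cT\}$, and the Cauchy–Schwarz inequality on its complement. Since $\mathrm e^{-cT}\le C\delta_T/\sqrt T$, we obtain
$$\mathcal E_{kl}\le C\,\frac{\widetilde Z}{\sqrt T}\,\mathrm e^{w+CTr^2}(\sigma^2+\delta_T\sigma).\tag{24}$$

*Step 4: comparison with the Bayes risk.* Let $\Lambda$, $Z$ and the minimizer $\alpha^*$ refer to the true pair $(P_k,P_l)$. Then
$$\mathrm e^{\Lambda(\alpha)}=\widehat Z\,\widehat{\mathbb E}\exp\big((\alpha-\widehat\alpha)\widehat L+\alpha D_k+(1-\alpha)D_l\big).$$
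Apply Jensen's inequality at $\alpha^*$ and Hölder's inequality at $\widehat\alpha$. With (22), they give
$$\Lambda(\alpha^*)\ge\log\widetilde Z-CTr|\alpha^*-\widehat\alpha|,\qquad\Lambda(\widehat\alpha)\le\log\widetilde Z+CTr^2.$$
Lemma A.4(a) gives $\Lambda(\widehat\alpha)-\Lambda(\alpha^*)\ge cT(\widehat\alpha-\alpha^*)^2$. These three inequalities force $|\widehat\alpha-\alpha^*|\le Cr$, and hence $\widetilde Z\le Z\mathrm e^{CTr^2}$. Finally $Z/\sqrt T\le C\mathcal R^*$ by Lemma A.4(c) and (21). Substituting in (24) concludes the proof. □

*Proof of Theorem 4.2.* By Proposition 3.4, $\mathcal R^*\ge\mathrm e^{-C_*T}$ for some constant $C_*$. If $r>r_0$, then $T\le C\rho$ and every classifier satisfies the bound. We therefore assume $r\le r_0$. Then $n\ge r_0^{-2}$, which is as large as we wish after decreasing $r_0$.

*Step 1: the number of waiting times.* Extend the sample by infinitely many independent paths, so that each sequence $(W_{k,i})_{i\ge1}$ is i.i.d. Apply Lemma A.1(b) to $P_k$ and to the pattern of four blocks with a single point, located in the second block. The number $V$ of active slots in one path then satisfies $\mathbb E\mathrm e^{-V}\le\mathrm e^{-cT}$. For small $c_2$, Markov's inequality shows that the $n$ actual paths of every class supply $2m$ values, except with probability $K\mathrm e^{-cnT}\le\mathrm e^{-C_*T}/n$.

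*Step 2: the estimator $\widehat\theta$.* Write $\|f_\theta-f_{\theta'}\|^2=\sum_k\|f_{\theta,k}-f_{\theta',k}\|_2^2$. This distance is equivalent to $\|\theta-\theta'\|$. Indeed, $S_k(u)=1-\int_0^uf_{\theta,k}\ge c$ and $y_k=\varphi^{-1}(f_{\theta,k}/S_k)$, the derivative $\varphi'$ is bounded below on compact sets, and $y_k=\mu$ on $[1,2]$.

Let $\theta_0\in\Theta_\varepsilon$ be within $4\varepsilon$ of $\theta$. The densities are uniformly bounded. Bernstein's inequality, a union bound over the net, and comparison of the criterion (9) at $\widehat\theta$ and $\theta_0$ give, with probability at least $1-\mathrm e^{-x}$,
$$\|f_{\widehat\theta}-f_\theta\|^2\le\|f_{\theta_0}-f_\theta\|^2+C\|f_{\widehat\theta}-f_{\theta_0}\|\sqrt{\frac{d+x}m}+C\,\frac{d+x}m.$$
Thus $\|\widehat\theta-\theta\|^2\le C(d+x)/(nT)$. Take $x=C_*T+\log n$ and $C_2$ large. Then $\|\widehat\theta-\theta\|\le r$, except with probability $\mathrm e^{-C_*T}/n$. The exceptional events of Steps 1 and 2 contribute at most $2/n\le2\rho$ to $\mathbb E[\mathcal E(\widehat g)]/\mathcal R^*$.

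*Step 3: the offsets.* Condition on a value of $\widehat\theta$ with $\|\widehat\theta-\theta\|\le r$. Put $X_t=\widehat\mu+\sum_{T_i<t}\widehat h_j(t-T_i)$ and $\dot X_t=\dot\mu+\sum_{T_i<t}\dot h(t-T_i)$. The linear term in the expansion of $\Phi$ at $(\widehat\mu,\widehat h_j)$ is
$$\widehat{\mathbb E}\int_0^T\varphi'(X_t)\dot X_t\Big(\frac{\mathrm dN_t}{\varphi(X_t)}-\mathrm dt\Big).$$
By Lemma A.1(a), its modulus is at most $CT(|\dot\mu|+\|\dot h\|_1)$. By duality it has the form (10), with $\|\psi_j\|_\infty\le CT$.

Both $\varphi$ and $\log\varphi$ have bounded second derivatives. By the Cauchy–Schwarz inequality and Lemma A.1(a), the remainder is at most
$$C\,\widehat{\mathbb E}\int_0^T\dot X_t^2\,(\mathrm dN_t+\mathrm dt)\le CT(\dot\mu^2+\|\dot h\|_2^2).$$
Hence
$$\Phi(\mu,h_j)=\Phi(\widehat\mu,\widehat h_j)+\int_0^2\psi_j(y_j-\widehat y_j)+O(Tr^2).$$
The summands in (11) are i.i.d. and bounded by $CT$. Since $\|S_j/\widehat S_j-1\|_\infty\le Cr$, their mean is
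$$\int_0^2\chi_j\,\big(\varphi(y_j)-\varphi(\widehat y_j)\big)S_j=\int_0^2\psi_j(y_j-\widehat y_j)+O(Tr^2).$$
Recall that $Tr^2=C_2\rho$. By Hoeffding's lemma, $\widehat b_{kl}-b^*_{kl}$ is the sum of a bias $O(\rho)$ and a centered sub-Gaussian variable with variance factor $CT^2/m\le C\rho$.

*Step 4: conclusion.* It follows that $\mathbb E\mathrm e^{2w}\le C\mathrm e^{C\rho}$ and $(\mathbb E\sigma^4)^{1/2}\le C(\rho+\rho^2)$. Proposition 3.5 and the Cauchy–Schwarz inequality give
$$\mathbb E[\mathcal E(\widehat g)]/\mathcal R^*\le C\mathrm e^{C\rho}(\rho+\delta_T\sqrt\rho)\le\exp\big(C'(\rho+\delta_T\sqrt\rho)\big)-1.\qquad\square$$

*Proof of Theorem 4.3.* *Step 1: a submodel.* Fix $\mu=\mu_0$ and $h_2=0$, and denote by $P_\circ$ the law of class 2. Fix distinct nonzero kernels $h_3,\dots,h_K\in\mathcal H_s^+$. Let $h_a$ and $h_b$ be smooth, nonnegative and nonzero, with supports in $[1/2,5/8]$ and $I_2=[5/8,3/4]$ respectively, and with $2h_a,2h_b\in\mathcal H_s$.

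Class 1 has kernel $h_a+v$, where $v\ge0$ is supported in $I_2$, $2v\in\mathcal H_s$ and $\|v\|_2\le\|h_b\|_2$. Its law is $P_v$. We write $L_v$, $Z_v$ and $Q_{v,w}=Q_{\alpha(w)}$ for the quantities attached to $(P_v,P_\circ)$.

We use Lemma A.4(a) to fix the sizes. First take $h_b$ so small that, whenever $\|h_a\|_2\le\|h_b\|_2$, every other pair of classes has $Z\le\mathrm e^{-cT}Z_v$. Next, $Z_{h_b}\le\mathrm e^{-c_bT}$ with $c_b$ independent of $h_a$, because $\|h_a+h_b\|_2\ge\|h_b\|_2$. Take $h_a$ so small that
$$\log Z_0-\log Z_{h_b}\ge c_bT/2.\tag{25}$$
For small $\Delta$, all these models belong to $\Theta(\mathcal H_s^+)$.

For a set of paths $\mathcal A$, define
$$\mathrm{Rel}_v(\mathcal A)=\frac{P_v(\mathcal A^c)+P_\circ(\mathcal A)}{\int\min(\mathrm dP_v,\mathrm dP_\circ)}\ge1.$$
By (21) and Lemma A.4(c), $\mathcal R(g)/\mathcal R^*\ge\mathrm{Rel}_v(\{g=1\})/(1+C\mathrm e^{-cT}\mathbb 1_{\{K>2\}})$. It therefore suffices to bound $\mathfrak M_2=\inf_{\widehat{\mathcal A}}\sup_v\mathbb E\,\mathrm{Rel}_v(\widehat{\mathcal A})$ from below. The Kullback–Leibler divergence between the laws of the learning sample under $v$ and $v'$ is at most
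$$\frac n{\varphi_0}\,\mathbb E_{P_v}\int_0^T\big(\lambda^{(\mu,h_a+v)}-\lambda^{(\mu,h_a+v')}\big)^2\le CnT\|v-v'\|_2^2.\tag{26}$$

*Step 2: two local estimates.* Let $I_1\subset(1/2,5/8)$ be a compact interval of positive length on which $h_a'>0$. A *doublet of type $i$* is a window of three blocks whose outer blocks are empty and whose middle block has exactly two points, at a distance $u\in I_i$. By Lemma A.1(b), each type occurs at least $cT$ times, except with probability $C\mathrm e^{-cT}$. Let $\mathcal G_i$ reveal the whole path, except the positions of the points in the doublets of type $i$.

The two points of a doublet act on disjoint time intervals, so the integral of the intensity does not depend on $u$. A doublet therefore contributes $\log\varphi(\mu+h_a(u)+v(u))$, plus a constant, to $L_v$. Under $Q_\alpha(\cdot\mid\mathcal G_i)$, the distances of type $i$ are i.i.d. on $I_i$, with density proportional to
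$$(1-u)\,\varphi\big(\mu+h_a(u)+v(u)\big)^\alpha.\tag{27}$$
Since $v$ vanishes on $I_1$, every difference $L_{v'}-L_v$ is $\mathcal G_1$-measurable.

Up to a constant, the contributions of type 1 have a uniformly bounded density on a fixed compact interval. Chebyshev's inequality for $\mathbb E[L_v\mid\mathcal G_1]$ and the local limit theorem then give the following, for $|w|\le c_1T$.

> (LL) On an event of $\mathcal G_1$ with $Q_{v,w}$-probability at least $3/4$, the conditional density of $L_v$ given $\mathcal G_1$ is at least $c/\sqrt T$ on $[w-1,w+1]$.

**Claim 1.** *Let $Z_v\ge Z_{v'}$ and $0<\sigma\le1$, and suppose that $D=L_{v'}-L_v$ satisfies $Q_{v,0}(|D|\ge\sigma)\ge1/2$. Then $\max(\mathrm{Rel}_v(\mathcal A),\mathrm{Rel}_{v'}(\mathcal A))\ge1+c\sigma^2$ for every $\mathcal A$.*

By (LL), the event $\{|D|\ge\sigma,\ -\operatorname{sign}(D)L_v\in[\sigma/3,2\sigma/3]\}$ has $Q_{v,0}$-probability at least $c\sigma/\sqrt T$. By (4), its $P_\circ$-probability is at least $c\sigma Z_v/\sqrt T$. On this event $L_v$ and $L_{v'}$ have opposite signs and moduli at least $\sigma/3$. So $\mathcal A$ disagrees there with one of the two Bayes rules, at a cost of at least $c\sigma\,\mathrm dP_\circ$. The two excess errors thus sum to at least $c\sigma^2Z_v/\sqrt T$, while both denominators are at most $CZ_v/\sqrt T$. This proves the claim.

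**Claim 2.** *If $0\le w\le c_1T$, $B\in\mathcal G_1$ and $Q_{v,w}(B)\ge1/2$, then for every $\mathcal A$,*
$$P_v(\mathcal A^c)+\mathrm e^wP_\circ(\mathcal A\cap B)\ge c\,\mathrm e^{\underline\alpha w}Z_v/\sqrt T.$$

The left-hand side is at least $\int_B\min(\mathrm dP_v,\mathrm e^w\mathrm dP_\circ)$. By (4), this is at least $Z_v\,\mathrm e^{\underline\alpha w}\,\mathbb E_{Q_{v,w}}[\mathrm e^{-|L_v-w|}\mathbb 1_B]$. The claim follows from (LL).

*Step 3: the term $T/n$.* Let $0<y\le T$. Cut the segment $\{th_b:0\le t\le1\}$ into $\lceil T/y\rceil$ equal pieces. By (25), the ends $v,v'$ of some piece satisfy
$$\log Z_v-\log Z_{v'}\ge c_3y,\qquad\|v-v'\|_2\le Cy/T,$$
where we may assume $c_3\le c_1$.

Let $D=L_{v'}-L_v$, and let $\alpha'$ be the minimizer of $\Lambda$ for $v'$. As in Step 4 of the proof of Proposition 3.5, Jensen's inequality gives $\log Z_{v'}\ge\log Z_v+\alpha'\,\mathbb E_{Q_{v,0}}D$. Hence $\mathbb E_{Q_{v,0}}D\le-c_3y$. By Lemma A.2, the variance of $D$ is at most $Cy^2/T$. Claim 1 thus applies with $\sigma=\min(1,c_3y/2)$.

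Claim 2, with $w=c_3y$ and $B$ the whole space, gives
$$c\,\mathrm e^{\underline\alpha w}Z_v\le C\big(\mathrm{Rel}_v\,Z_v+\mathrm{Rel}_{v'}\,\mathrm e^wZ_{v'}\big)\le C\,Z_v\max(\mathrm{Rel}_v,\mathrm{Rel}_{v'}).$$
Use the first bound for bounded $y$ and the second for large $y$. For every $\mathcal A$, we obtain
$$\max(\mathrm{Rel}_v(\mathcal A),\mathrm{Rel}_{v'}(\mathcal A))\ge\exp\big(c\min(y,y^2)\big).$$
Comparing $\mathrm{Rel}_v(\widehat{\mathcal A})$ with this level is a test between $v$ and $v'$. The two error probabilities of any test sum to at least $\frac12\mathrm e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). With $x=T/n$, (26) yields
$$\mathfrak M_2\ge1+\tfrac14\,\mathrm e^{-Cy^2/x}\big(\mathrm e^{c\min(y,y^2)}-1\big).$$
Take $y=\min(1,\sqrt x)$ for bounded $x$, and a small constant multiple of $x$ for large $x$. In both cases $\log\mathfrak M_2\ge cT/n$.

*Step 4: the nonparametric term.* Let $d=\lceil(nT)^{1/(2s+1)}\rceil$ and $\varepsilon=d^{-s}$, so that $nT\varepsilon^2\le d$. Cut $I_2$ into $d$ equal cells with left ends $u_i$. Fix a smooth nonzero function $\phi\ge0$ supported in $(0,1/2)$, and put
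$$v_\omega(u)=\kappa\varepsilon\sum_{i=1}^d\omega_i\,\phi\big(8d(u-u_i)\big),\qquad\omega\in\{0,1\}^d.$$
For a small constant $\kappa$, these functions are allowed in Step 1, and the divergences (26) are at most $d/100$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is a set $\Omega\subset\{0,1\}^d$ with $\log|\Omega|\ge d/12$ and pairwise Hamming distances at least $d/8$.

For distinct $\omega,\omega'\in\Omega$ and $\alpha,\alpha'\in[\underline\alpha,1]$,
$$\inf_{b\in\mathbb R}\int_{I_2}\big(\alpha\log\varphi(\mu+v_\omega)-\alpha'\log\varphi(\mu+v_{\omega'})-b\big)^2\ge c\varepsilon^2.\tag{28}$$
Indeed, consider a cell where $\omega_i\ne\omega_i'$. The function in parentheses is constant on its right half, and it differs from that constant by at least $c\varepsilon$ on a fixed fraction of its left half.

We now show that a single decision rule can be good for only a few models: for some $c>0$ and every $\mathcal A$,
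$$\#\big\{\omega\in\Omega:\ \mathrm{Rel}_{v_\omega}(\mathcal A)<\mathrm e^{cT\varepsilon^2}\big\}\le\mathrm e^{d/24}.\tag{29}$$

Suppose first that $T\varepsilon^2$ exceeds a large constant. Put $w=\kappa'T\varepsilon^2$ with a small $\kappa'\le\min(c_1,1/24)$, and consider any $\lceil\mathrm e^w\rceil$ elements of $\Omega$. For each of them, let $q_\omega$ be the density (27) of type 2 under $Q_{v_\omega,w}$. These densities are bounded above and below, so (28) gives $\int\sqrt{q_\omega q_{\omega'}}\le\mathrm e^{-c\varepsilon^2}$.

Let $B_\omega$ be the event that there are at least $\lceil cT\rceil$ doublets of type 2 and that, among the chosen elements, $\omega$ uniquely maximizes the likelihood of the first $\lceil cT\rceil$ distances. These events are disjoint and belong to $\mathcal G_1$. Moreover,
$$Q_{v_\omega,w}(B_\omega^c)\le C\mathrm e^{-cT}+\mathrm e^w\mathrm e^{-cT\varepsilon^2}\le1/2.$$
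By disjointness, one of the chosen elements satisfies $\mathrm e^wP_\circ(\mathcal A\cap B_\omega)\le P_\circ(\mathcal A)$. For this element, Claim 2 gives $\mathrm{Rel}_{v_\omega}(\mathcal A)\ge c\,\mathrm e^{\underline\alpha w}\ge\mathrm e^{\underline\alpha w/2}$. Since $w\le d/24$, (29) follows.

Suppose now that $T\varepsilon^2$ is bounded. Take distinct $\omega,\omega'\in\Omega$ with $Z_{v_\omega}\ge Z_{v_{\omega'}}$. Given $\mathcal G_2$, the difference $D=L_{v_{\omega'}}-L_{v_\omega}$ is a constant plus a sum of i.i.d. terms, one for each doublet of type 2. These terms are bounded by $C\varepsilon$, and their variance is at least $c\varepsilon^2$ by (28). The Berry–Esseen theorem gives $Q_{v_\omega,0}(|D|\ge c\sqrt T\varepsilon)\ge1/2$. By Claim 1, the set in (29) has at most one element when $c$ is small.

Finally, draw $\omega$ uniformly from $\Omega$. Fano's inequality for lists states that a data-dependent list of size at most $S$ contains $\omega$ with probability at most $(I+\log2)/\log(|\Omega|/S)$, where $I$ is the mutual information. For the list (29), this is at most $(d/100+\log2)/(d/24)\le1/2$. Therefore
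$$\mathfrak M_2\ge\tfrac12\big(1+\mathrm e^{cT\varepsilon^2}\big)\ge\mathrm e^{cT\varepsilon^2/2}.$$
Since $T\varepsilon^2\ge cT(nT)^{-2s/(2s+1)}$, Steps 3 and 4 prove the theorem. □

*Proof of Corollary 4.4.* Apply Theorem 4.2 with $d=C(nT)^{1/(2s+1)}$, so that $\rho\le C\rho_s$. If $\rho_s\ge\delta_T^2$, then $\delta_T\sqrt{\rho_s}\le\rho_s$, and the term $\mathrm e^{-cT}$ in Theorem 4.3 is negligible for small $c_0$. This proves (12).

Without any restriction on $n$, the two theorems give $c\rho_s-o(1)\le\log\mathfrak M\le C\rho_s+o(1)$ as $T\to\infty$. The three equivalences follow from the identity
$$\rho_s=T/n+\big(T^{1/(2s)}/n\big)^{2s/(2s+1)}.\qquad\square$$

*Proof of Proposition 4.5.* Fix a smooth nonzero $h\ge0$ with $2h\in\mathcal H_s$, and a small $\kappa>0$. For $|t|\le4$, let $P^t$ and $F_t$ be the law and the log-likelihood for the kernel $(1+\kappa t)h$. The set $\mathcal H$ corresponds to $t\in\{-3,-1,1,4\}$. The true pair is $(1,-1)$, and $L=F_1-F_{-1}$.

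Put $V=\kappa^2\sum_i\big(1-\mu/\lambda^{(\mu,h)}(T_i)\big)^2$. Each term in parentheses lies in $[0,1]$. Expanding the logarithm gives $F_t-F_0=tS-t^2V/2+O(\kappa V)$ on every path, where $S$ does not depend on $t$. Thus
$$F_t-F_{t'}=\tfrac12(t-t')\big(L-(t+t')V\big)+O(\kappa V),\tag{30}$$
with an absolute implied constant. Apply Lemma A.1(b) to a pattern of two points at a distance where $h$ is bounded below. Under every tilted law, it gives $V\ge c_4T$ except with probability $C\mathrm e^{-cT}$.

*The true pair is not selected.* If $L<3V/2$ and $V\ge c_4T$, then (30) gives $F_{3/4}-F_1\ge c_4T/64$. By Markov's inequality for the likelihood ratio, this has $P^1$-probability at most $\mathrm e^{-c_4T/64}$. Also $P^{-1}(L>0)\le2\mathcal R^*$.

So, except with probability $Cn\mathrm e^{-cT}$, all training paths have $V>0$, those of class 1 have $L\ge3V/2$, and those of class 2 have $L\le0$. By (30),
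$$F_4-F_{-3}-L=\tfrac52L-\tfrac72V+O(\kappa V).$$
This is positive on the paths of class 1 and negative on those of class 2. The pair $(4,-3)$ therefore has a smaller loss than the true pair on every training path.

*Every other pair has a large risk.* If $t=t'$ or $(t,t')=(-1,1)$, the risk is at least $1/2$. Otherwise $|t+t'|\ge1$, and (30) shows that the classifier is constant on
$$B=\{V\ge c_4T,\ |L|\le c_4T/2\}.$$
Let $w=\min(c_1,c_4/4)\,T$. Under $Q_{\alpha(w)}$, the event $B\cap\{L\ge w/2\}$ has probability at least $1/2$. By (4), $P^1(B)\ge Z\mathrm e^{\underline\alpha w/2}/2$. Using $-w$ gives the same bound for $P^{-1}(B)$. Since $\mathcal R^*\le Z$, the risk is at least $\mathrm e^{cT}\mathcal R^*$. For $n\le\mathrm e^{cT}$ with $c$ small, such a pair is selected with probability at least $1/2$, which concludes the proof. □
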